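\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\date{}

\begin{document}

\begin{center}
{\Large\textbf{Factorial Particle Thresholds for the Likelihood of\\ Duplication-Attachment Networks}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The likelihood of a network of $t$ vertices under the duplication-attachment (DA) model can be computed exactly by a recursion with $\mathcal{O}(t2^t)$ terms. Importance sampling (IS), sequential Monte Carlo (SMC) and the discrete particle filter (DPF) have been proposed to avoid this cost. We ask whether they do so when the network is drawn from the model. They do not: in their standard forms all three need $t^{ct}$ particles, for some $c>0$, and with fewer the ratio of the estimate to the likelihood tends to zero. For interior parameters off one critical surface, we find the sharp threshold of each method. It is an explicit function of the component sizes for sparse networks. For dense networks, IS and SMC need a number of particles exponential in the number of edges, and the DPF needs $(t!)^{1-o(1)}$. In contrast, IS with a uniform proposal needs only $e^{\mathcal{O}(t)}$ samples. Thus the conditionally optimal proposal and resampling each increase the cost by a superexponential factor.
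\end{abstract}

\section{Introduction}

Protein interaction networks are often modelled as the outcome of a growth process in which a new protein inherits some of the interactions of an old one. Only the final network is observed, so its likelihood is a sum over the orders in which the vertices could have arrived. For the duplication-attachment (DA) model, Wiuf et al.~(2006) give an exact recursion with $\mathcal{O}(t2^t)$ terms, where $t$ is the number of vertices. For larger networks they use importance sampling (IS), removing one vertex at a time. Wang, Jasra \& De Iorio (2013) observe that the proposal used there is conditionally optimal. They add resampling to obtain a sequential Monte Carlo (SMC) method, adapt the discrete particle filter (DPF) to the problem, and use both within particle Markov chain Monte Carlo (PMCMC). They state a polynomial bound on the relative variance of SMC and expect the DPF to do at least as well. Related algorithms for other growth models appear in Jasra et al.~(2015), Bloem-Reddy \& Orbanz (2018) and Young et al.~(2019).

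This article asks a question which seems to have been passed over: \emph{on a network generated by the model, are these methods any cheaper than the exact recursion?} We show that asymptotically they are far more expensive. Each needs at least $t^{ct}$ particles (Theorem \ref{thm:lower}), even at the true parameter. This includes the parameter used in the experiments of Wang et al.~(2013), and it implies that their variance bound is incorrect.

We then determine the number $N$ of particles that is needed (Theorem \ref{thm:sharp}). For a sparse network with $K_t$ connected components, both SMC and the DPF pass from failure to success at
$$
\log N\sim \log t\,\sum_{\mathsf C}\Big(1-\frac{K_t|\mathsf C|}{t}\Big)_+ ,
$$
where the sum is over the components. IS does so at $\log N\sim(t-K_t)\log t$. For a dense network, IS and SMC share a threshold for $\log N$ which is proportional to the number of edges.

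The closest general result is that of Chatterjee \& Diaconis (2018), who show that IS needs a sample size of about the exponential of a Kullback--Leibler divergence. We use their truncation idea. For SMC, C\'erou et al.~(2011) and Golowich et al.~(2026) give sufficient numbers of particles. Our sufficient condition is of the same kind as the coverage condition of the latter. Such bounds do not show that the algorithm fails with fewer particles, and neither does a large variance. To prove failure, one must show that the particle system finds paths which displace the typical ones, and this is the main part of our work. Failure of a single reweighting step in high dimension is studied by Bickel et al.~(2008). Chen et al.~(2005) point out that resampling can discard particles which have merely paid their costs early, and Young et al.~(2019) find numerically that resampling can be harmful for network histories. We know of no earlier proof of a particle threshold for a network likelihood.

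Section \ref{sec:model} describes the model and Section \ref{sec:methods} the algorithms. The results are stated in Section \ref{sec:results}, and Section \ref{sec:summary} lists what remains open. The proofs are in the appendix.

\section{Modelling and Likelihood}\label{sec:model}

\subsection{Model}

Let $\theta=(\pi,p,q,r)$ and let $G_1$ be a single vertex. To form $G_s$, a new vertex $s$ chooses a parent $u_s$ uniformly in $G_{s-1}$. With probability $\pi$ it follows rule 1: it is linked to each neighbour of $u_s$ with probability $p$ and to $u_s$ with probability $q$, independently. Otherwise it follows rule 2: it is linked to $u_s$ with probability $r$ and to nothing else. One observes $G_t$ with its labels permuted uniformly at random. We use two hypotheses, the second stronger than the first.
\begin{itemize}
\item[(\textbf{A1})] $\pi\in(0,1]$, $p,q\in(0,1)$ and $r\in[0,1]$.
\item[(\textbf{A2})] $\theta\in(0,1)^4$.
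\end{itemize}
We write $E_t$ and $K_t$ for the numbers of edges and components of $G_t$. Limits are taken as $t\to\infty$ with $\theta$ fixed, and w.h.p.\ means with probability tending to one. The constants $c,C>0$ do not depend on $t$ and may change from line to line.

\subsection{Likelihood Computation}

Let $\nu\neq u$ be vertices of a graph $G$. Let $j$ be the number of neighbours of $\nu$ other than $u$, let $d$ be the number of neighbours of $u$ other than $\nu$, and let $i\in\{0,1\}$ indicate a link between the two. If all $j$ of these neighbours of $\nu$ are adjacent to $u$, set
$$
a(G,\nu,u)=\pi p^j(1-p)^{d-j}q^i(1-q)^{1-i}+(1-\pi)\mathbb I\{j=0\}\,r^i(1-r)^{1-i}.
$$
Otherwise set $a(G,\nu,u)=0$. We call $u$ a \emph{possible parent} of $\nu$ if $a(G,\nu,u)>0$, and we call $\nu$ \emph{removable} if it has a possible parent. The probability of the transition from $G-\nu$ to $G$ is
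$$
\omega(G,\nu)=\frac1{|G|-1}\sum_{u\ne\nu}a(G,\nu,u)\le1 .
$$

A \emph{path} is a sequence $x=(\nu_1,\dots,\nu_k)$ of vertices of $G_t$, each removable once its predecessors are deleted. We write $x_{1:i}$ for its prefixes and $G^x$ for the graph that it leaves. A \emph{history} is a path of length $t-1$. Every path extends to a history, because the irreducible graph reached by successive removals is unique up to isomorphism (Wiuf et al., 2006). For a path $x$ of length $k$, put
$$
g(x,\nu)=\frac{\omega(G^x,\nu)}{t-k},\qquad
\gamma(x)=\prod_{i=1}^k g(x_{1:i-1},\nu_i),\qquad
\Omega(x)=\prod_{i=1}^k\omega(G^{x_{1:i-1}},\nu_i).
$$
Let $Z_k$ be the sum of $\gamma$ over the paths of length $k$. The likelihood is $L=L_\theta(G_t)=Z_{t-1}$. Since $g(x,\nu)$ depends on $x$ only through the set of removed vertices, $L$ can be computed by a recursion over $2^t$ sets.

Let $X$ be the true history, which removes the vertices from youngest to oldest. Then $\PP(X=x\mid G_t)=\gamma(x)/L$. There are at most $t!$ histories, so
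\begin{equation}\label{eq:post}
\gamma(X)=\Omega(X)/t!\ \ge\ L/(t\cdot t!)\qquad\text{w.h.p.}
\end{equation}
A path of length $k$ has at most $t-k$ extensions by one vertex. Hence, for any set $B$ of paths of a common length that extend a (possibly empty) path $x$,
\begin{equation}\label{eq:avg}
\gamma(B)/\gamma(x)\le\max_{y\in B}\Omega(y)/\Omega(x).
\end{equation}

\section{Computational Methods}\label{sec:methods}

We write the algorithms of Wang et al.~(2013) with un-normalized weights, and with driving value equal to $\theta$. After stage $k$, each algorithm holds at most $N$ weighted paths of length $k$, called particles. Let $\gamma_k^N(f)$ be the weighted sum of a function $f$ over these particles, and let $Z_k^N=\gamma_k^N(1)$. The estimate of the likelihood is $L^N=Z_{t-1}^N$. In every case $\E[\gamma^N_k(f)\mid G_t]=\sum_x\gamma(x)f(x)$, where $x$ runs over the paths of length $k$, and $Z_k^N$ is non-increasing in $k$.

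\subsection{Importance Sampling}

One starts with $N$ empty paths of weight $1/N$ and extends them independently. The \emph{optimal proposal} extends $x$ by $\nu$ with probability proportional to $g(x,\nu)$. It multiplies the weight by $w(x)=\sum_\nu g(x,\nu)$. The \emph{uniform proposal} picks a removable vertex $\nu$ uniformly. It multiplies the weight by $g(x,\nu)$ times the number of removable vertices. Both incremental weights are at most one.

\subsection{Sequential Monte Carlo}

After each extension the particles are resampled, by the multinomial or the stratified method, and every weight is replaced by the average weight. In \emph{dynamic} SMC the decision whether to resample is made by an arbitrary rule based on the run so far, such as a threshold on the effective sample size. For SMC with the uniform proposal we always take $N\ge t$.

\subsection{Discrete Particle Filter}

This algorithm (Fearnhead \& Clifford, 2003) starts with one empty path of weight one. Stage $k$ is as follows.
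\begin{enumerate}
\item Replace each particle $x$, of weight $W$, by all its extensions $x\nu$, with weights $Wg(x,\nu)$. These are the \emph{candidates}. If there are at most $N$, keep them all and set $\tau_k=0$.
\item Otherwise let $\tau_k$ solve $\sum\min(1,W/\tau_k)=N$, where the sum is over the candidate weights. Keep the candidates with $W\ge\tau_k$. Lay the others end to end as intervals of length $W$. Keep those hit by a uniformly shifted grid of spacing $\tau_k$, and give them weight $\tau_k$.
\end{enumerate}
Step 2 keeps exactly $N$ particles and preserves the total weight. Every particle then has weight at least $\tau_k$, and $\tau_k\le Z_k^N/N$. A particle or candidate $x$ always has weight at least $\gamma(x)$.

The order in step 2 is left open by Wang et al.~(2013), and order can matter for this kind of resampling (Gerber et al., 2019). We place candidates which have removed the same set of vertices next to one another. Only Theorem \ref{thm:sharp} uses this convention.

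\section{The Number of Particles}\label{sec:results}

The number $N$ may depend on $t$ and on the observed network. An algorithm \emph{succeeds} if $L^N/L\to1$ in probability and \emph{fails} if $L^N/L\to0$ in probability. The probability is over both the network and the algorithm.

\subsection{A Factorial Lower Bound}

\begin{thm}\label{thm:lower}
Assume (A1). There is $c=c(\theta)>0$ such that each of the following fails whenever $N\le t^{ct}$:
\begin{itemize}
\item[(a)] IS, SMC and dynamic SMC with the optimal proposal;
\item[(b)] SMC with the uniform proposal;
\item[(c)] the DPF, with the candidates in any order.
\end{itemize}
If $\pi=1$ and $p>1/2$, then (a) and (b) fail whenever $\log N\le t^{\alpha}$ for a fixed $\alpha<\min\{2p,\,p-\log p\}$.
\end{thm}

The last minimum always exceeds one. At $\theta=(1,0.66,0.33,0)$, the value used by Wang et al.~(2013), SMC fails with $\exp(t^{1.07})$ particles, which is eventually more than the number of histories.

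\begin{rem}
Proposition 3.1 of Wang et al.~(2013) bounds the relative variance of SMC by $4\xi\sum_k\xi_k/N$ for $N>\xi\sum_k\xi_k$. Here $\xi$ bounds ratios of incremental weights and $\xi_k$ bounds ratios of proposal probabilities. For the uniform proposal one may take $\xi=e^{Ct}$ and $\xi_k=t$, so that proposition contradicts Theorem \ref{thm:lower}(b). In its proof, an inequality which holds only for the extensions of a given path is summed over all paths. The general theorem of C\'erou et al.~(2011), which is applied there, is not affected.
\end{rem}

\subsection{Sharp Thresholds}

We say that an algorithm has \emph{threshold} $\Lambda$, a function of $G_t$, if the following holds for every $\epsilon>0$. It succeeds when $\log N\ge(1+\epsilon)\Lambda$ w.h.p., and it fails when $\log N\le(1-\epsilon)\Lambda$ w.h.p. Define
$$
\Delta_t=\sum_{\mathsf C}\Big(1-\frac{K_t|\mathsf C|}{t}\Big)_+,\qquad
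H(p)=-p\log p-(1-p)\log(1-p),
$$
where $\mathsf C$ runs over the components of $G_t$.

\begin{thm}\label{thm:sharp}
Assume (A2) and $\pi p\neq1/2$. The algorithms have the following thresholds.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & sparse case, $\pi p<1/2$ & dense case, $\pi p>1/2$\\ \hline
IS, optimal proposal & $(t-K_t)\log t$ & $E_tH(p)/p$\\
SMC, either proposal & $\Delta_t\log t$ & $E_tH(p)/p$\\
DPF & $\Delta_t\log t$ & $t\log t$
\end{tabular}
\end{center}
In the sparse case $K_t/t$ converges in probability to a constant $\beta\in(0,1)$, and $ct\le\Delta_t\le K_t(t-K_t)/t$ w.h.p. In the dense case $\log E_t/\log t\to2\pi p$ in probability.
\end{thm}

The simplest method of all does better than any of these.

\begin{prop}\label{prop:unif}
Assume (A2). For IS with the uniform proposal, w.h.p.
$$
\E\big[(L^N/L-1)^2\mid G_t\big]\le e^{Ct}/N .
$$
\end{prop}

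\subsubsection{Some Remarks}

The sparse threshold has a simple explanation. Removing the last vertex of a component has $\omega$ of order one, whereas other removals in small components have $\omega$ of order $1/t$. Every history contains the same number of steps of the first kind, and the true history spreads them evenly. Resampling favours paths which take them early, by clearing the smallest components first. The lead of such a path reaches $\Delta_t$ steps, or a factor $t^{\Delta_t}$ in weight, before it is lost again. The particle system must be large enough for the typical histories to survive at that point. Note that $\Delta_t/K_t$ is the total variation distance between a uniformly chosen component and the component of a uniformly chosen vertex.

The effective sample size need not reveal the loss. In Appendix \ref{app:case1}, the typical histories disappear during the first $ct$ stages. During those stages every incremental weight under the optimal proposal lies in $[c,1]$, so the effective sample size of SMC is at least $cN$.

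The failure is not caused by disconnectedness alone. The proof for $\pi=1$ and $p>1/2$ makes no use of isolated vertices. It applies unchanged to $q=1$, where the network is connected.

\subsection{Parameter Estimation}

Wang et al.~(2013) use $L^N$ in the particle marginal Metropolis--Hastings algorithm of Andrieu et al.~(2010). That chain has the correct invariant distribution for every $N$, but it almost never moves.

\begin{prop}\label{prop:pmcmc}
Draw $\theta$ from a prior under which (A1) holds almost surely, and draw $G_t$ from the model. Run the particle marginal Metropolis--Hastings chain in stationarity, with this prior, any proposal for $\theta$, and any algorithm of Theorem \ref{thm:lower}. If $N$ is deterministic and $\log N=o(t\log t)$, then the acceptance probability, averaged over the data, tends to zero.
\end{prop}

\section{Summary}\label{sec:summary}

On networks drawn from the DA model, the standard particle methods need factorially many particles, and so cost more than the exact recursion. For interior parameters their thresholds can be read off the observed network. The results are asymptotic, and do not conflict with the accuracy that Wang et al.~(2013) report on small networks. They also concern these particular algorithms, and do not exclude better ones based on other intermediate targets.

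Three cases have a factorial lower bound here but no sharp threshold: the critical surface $\pi p=1/2$, the face $\pi=1$, and dynamic resampling. We have not treated driving values different from $\theta$.

\appendix

\section{Results for Particle Systems}

\begin{lem}\label{lem:fail}
Any of the algorithms fails in either of the following cases.
\begin{itemize}
\item[(a)] There is a set $B$ of histories, determined by $G_t$, such that w.h.p.\ $X\in B$ and every final particle in $B$ has weight at least $tL$.
\item[(b)] There are $k_0$ and $z>0$, determined by $G_t$, such that w.h.p.\ $\Omega(X_{1:k_0})\le z/t^2$ and, at some stage $k\ge k_0$, every particle has weight at least $z$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose that w.h.p.\ $X\in B$ and no final particle is in $B$. Then w.h.p.\ $L^N/L$ equals $\gamma_{t-1}^N(B^c)/L$, whose mean is $\PP(X\notin B)\to0$. So the algorithm fails.

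In case (a), Markov's inequality gives $\PP(\gamma_{t-1}^N(B)\ge tL)\le1/t$, so w.h.p.\ no final particle is in $B$.

In case (b), let $B_k$ be the set of paths of length $k$ with $\Omega\le z/t^2$. Let $B$ be the set of histories with a prefix in $B_{k_0}$. Such a history has a prefix in $B_k$ for every $k\ge k_0$. By \eqref{eq:avg} and Markov's inequality, w.h.p.\ $\gamma_k^N(B_k)<z$ for all $k$. Hence at some stage $k\ge k_0$ no particle is in $B_k$, and no final particle is in $B$.
\end{proof}

\begin{lem}\label{lem:first}
Let $2\le m<t$. Suppose that every path of length less than $m$ has at least $m$ extensions with $g\ge\varrho$. Then at stage $m$ every particle has weight at least $(m^2\varrho/(2t))^m/N$. This holds surely for the optimal proposal, with any resampling rule, and for the DPF if $N<m^m$. For SMC with the uniform proposal it holds with probability at least $1-me^{-m/8}$.
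\end{lem}

\begin{proof}
With the optimal proposal each incremental weight is at least $m\varrho$, and averaging preserves a lower bound.

With the uniform proposal each particle independently picks one of the stated extensions with probability at least $m/t$. Its incremental weight is then at least $m\varrho$. Since $N\ge t$, Chernoff's bound shows that at least $Nm/(2t)$ particles do so, except with probability $e^{-m/8}$ per stage.

For the DPF put $n_k=\min(N,m^k)$. We show by induction that at stage $k\le m$ there are $n_k$ particles of weight at least $(m\varrho)^k/n_k$. The claim at $k-1$ gives $mn_{k-1}$ candidates of weight at least $y=(m\varrho)^k/(mn_{k-1})$.

If $mn_{k-1}\le N$, then $n_k=mn_{k-1}$. Either $\tau_k\le y$ and these candidates are all kept, or there are $N$ particles of weight greater than $y$.

If $mn_{k-1}>N$, then $n_k=N$. The inequality $N\ge mn_{k-1}\min(1,y/\tau_k)$ forces $\tau_k\ge(m\varrho)^k/N$, so all $N$ particles have at least this weight. This second case holds at $k=m$ when $N<m^m$.
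\end{proof}

\begin{lem}\label{lem:track}
Fix $G_t$ and consider SMC, with either proposal, or the DPF. Let $n<t$. For $0\le k\le n$ let $f_k\ge0$ be a function of paths of length $k$ which depends only on the set of removed vertices, with $f_0>0$. Suppose that, for $1\le k\le n$,
$$
f_{k-1}(x)\le\sum_\nu g(x,\nu)f_k(x\nu),\qquad Z_{k-1}\max f_k\le4^{-t}Nf_0 .
$$
Then $\gamma_n^N(f_n)\ge(1-2/t)f_0$ with probability $1-\mathcal O(1/t)$.
\end{lem}

\begin{proof}
Each stage consists of an extension and a selection. Let $U$ be the weighted sum of the appropriate $f_k$ over the current paths, so that initially $U=f_0$. Consider either operation of stage $k$, and suppose that $U\ge f_0/2$ and $Z_{k-1}^N\le t^2Z_{k-1}$. Then
$$
Z_{k-1}^N\max f_k/N\le b:=t^24^{-t}f_0 .
$$

For SMC, the new value of $U$ is, given the past, a sum of independent terms in $[0,b]$. Its mean $\mu$ is at least $U$ and its variance is at most $b\mu$. By Chebyshev's inequality it is below $(1-t^{-2})U$ with probability at most $2t^64^{-t}$.

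For the DPF, extension does not decrease $U$. In the selection, the intervals belonging to one set of removed vertices are adjacent, so their total weight changes by at most $\tau_k$. Hence $U$ changes by at most $2^tb$, which is at most $t^{-2}U$ for large $t$.

There are at most $2t$ operations, and $(1-t^{-2})^{2t}\ge1-2/t$. By Markov's inequality, the condition $Z_{k-1}^N\le t^2Z_{k-1}$ holds for all $k$ except with probability $1/t$.
\end{proof}

\section{Results for the Network}

Let $(\F_s)$ be the filtration of the growth process. We say that a statement holds \emph{eventually} if almost surely it holds for all large $t$. If $\xi_s\in[0,b]$ are adapted, $\mu=\sum_s\E[\xi_s\mid\F_{s-1}]$ and $0<\eta<1$, then
\begin{equation}\label{eq:conc}
\PP\Big(\Big|\sum_s\xi_s-\mu\Big|>\eta\mu+b\log^2t\Big)\le2e^{-\eta\log^2t}.
\end{equation}
This is a standard exponential supermartingale bound (see Freedman, 1973). It follows from $e^{\pm\eta u}\le1+(\pm\eta+\eta^2)u$ for $u\in[0,1]$. By the Borel--Cantelli lemma, the deviation bound holds eventually for polynomially many sums at once. When $\xi_s\le b$ is known only on an event in $\F_{s-1}$, we apply \eqref{eq:conc} to $\xi_s$ times the indicator of that event.

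Write $D_s$ for the maximum degree of $G_s$ and $I_s$ for its number of isolated vertices. Put $S_s=\sum_{\mathsf C}|\mathsf C|\log|\mathsf C|$, summed over its components, and $Y_s=E_s-E_{s-1}$. Let $\lambda=\pi q+(1-\pi)r$ and $b_0=(1-\pi)(1-r)$. Each new vertex is linked to its parent independently with probability $\lambda$. A vertex of degree $d$ in $G_s$ gains an edge at the next step with probability $(\pi pd+\lambda)/s$.

For $\pi=1$, sharper results on edges and degrees are in Hermann \& Pfaffelhuber (2016), who take $q=0$, and in Dey et al.~(2026). The degree chain and backward martingale of Lemma \ref{lem:lln} also appear in the latter. We include short proofs which cover $\pi<1$.

\begin{lem}\label{lem:net}
Assume (A1).
\begin{itemize}
\item[(i)] $\PP(D_t>t^{(1+p)/2})=\mathcal O(t^{-2})$.
\item[(ii)] If $\pi p<1/2$, then eventually $E_t\le Ct$. If $\pi p>1/2$, then $\log E_t/\log t\to2\pi p$ in probability, and eventually $E_s\le2(s/t)E_t$ for all $\sqrt t\le s\le t$.
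\item[(iii)] If $\pi<1$ or $p\le1/2$, then eventually $I_t\ge ct$.
\item[(iv)] If $\pi=1$ and $\zeta>\max(0,p+\log p)$, then the expected number of vertices of $G_t$ with degree above $t^\zeta$ is $o(t)$.
\item[(v)] Under (A2), $\E S_t=\mathcal O(t)$ and eventually $S_t\le Ct$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\Phi_s$ be the sum of the $j$th powers of the degrees. Its conditional mean increment is at most the average over the vertices of
$$
(pd+1)\{(d+1)^j-d^j\}+(d+1)^j\le(jp+2)d^j+C_j .
$$
Hence $\E\Phi_t=\mathcal O(t^{jp+2})$. Take $j$ large and apply Markov's inequality.

For the other parts, consider a non-decreasing adapted process with $\Phi_1=0$ and
\begin{equation}\label{eq:drift}
\Phi_{s+1}-\Phi_s\le2D_s+2+\log s,\qquad \E[\Phi_{s+1}-\Phi_s\mid\F_s]\le\psi\Phi_s/s+2 .
\end{equation}
Then $\E\Phi_t=\mathcal O(t^{\max(1,\psi)}\log t)$, and $\E\Phi_t=\mathcal O(t)$ if $\psi<1$. In the latter case, (i) and \eqref{eq:conc} give $\psi'<1$ such that eventually $\Phi_t\le\psi'\sum_{s<t}\Phi_s/s+5t$. By induction $\Phi_t/t$ is bounded, and then its upper limit is at most $5/(1-\psi')$. So eventually $\Phi_t\le Ct$.

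(ii) We have $\E[Y_{s+1}\mid\F_s]=2\pi pE_s/s+\lambda$, so \eqref{eq:drift} gives the upper bounds on $E_t$. Now let $\pi p>1/2$ and fix a small $\epsilon>0$. Eventually $E_s\ge\lambda s/2$ for all $s\ge t^\epsilon$. By (i), for such $s$ and some $\delta>0$,
$$
Y_{s+1}/E_s\le(D_s+1)/E_s\le t^{-\delta}.
$$
The ratios $Y_{s+1}/E_s$ have conditional means at least $2\pi p/s$. Also $\log(E_{s+1}/E_s)\ge(1-t^{-\delta})Y_{s+1}/E_s$. By \eqref{eq:conc}, eventually
$$
E_t\ge\tfrac12(t/s)^{2\pi p-\epsilon}E_s\qquad\text{for all }t^\epsilon\le s\le t .
$$
This gives both remaining claims.

(iii), (iv) Let $\Phi_s$ be the sum of the $\alpha$th powers of the degrees, with $0<\alpha<1$. An old vertex of degree $d$ contributes at most $(\pi p\alpha d^\alpha+1)/s$ to the mean increment. By concavity, the new vertex contributes at most $\pi p^\alpha\Phi_s/s+1$. So \eqref{eq:drift} holds with
$$
\psi=\pi(\alpha p+p^\alpha)=\pi\{1+\alpha(p+\log p)+\mathcal O(\alpha^2)\}.
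$$
In (iv), take $\alpha$ so small that $\psi<1+\alpha\zeta$. Then $\E\Phi_t=o(t^{1+\alpha\zeta})$, as required.

In (iii), take $\alpha$ so small that $\psi<1$. Then eventually half of the vertices have degree at most $C$, so each new vertex is born isolated with conditional probability at least some $b>0$. Put $\delta=b/16$ and consider the last $\lfloor\delta t\rfloor$ births. By \eqref{eq:conc}, eventually at least $b\delta t/2$ of them are born isolated, and at most $4\delta^2t=b\delta t/4$ of them have a parent among these births. An isolated vertex stays isolated until it is chosen as a parent. So $I_t\ge b\delta t/4$.

(v) A component $\mathsf C$ grows with probability at most $(1-b_0)|\mathsf C|/s$, and this adds at most $\log|\mathsf C|+2$ to $S_s$. Components never merge. So \eqref{eq:drift} holds with $\psi=1-b_0$.
\end{proof}

\begin{lem}\label{lem:lln}
Assume (A2) and $\pi p<1/2$. There is $\beta\in(0,1)$ such that $\max_{s\le t}|K_s-\beta s|=o_{\PP}(t)$.
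\end{lem}

\begin{proof}
Let $\mu_s$ be the empirical degree distribution of $G_s$. The next vertex starts a component with probability $\mu_s(\phi)$, where
$$
\phi(d)=b_0+\pi(1-q)(1-p)^d\in[b_0,1-\lambda].
$$
By \eqref{eq:conc}, it suffices to show that $\mu_t(\phi)$ converges in $L^2$ to a constant.

Let $\mathcal Q$ be the generator with two kinds of jump from $d$. At rate $\pi pd+\lambda$ it jumps to $d+1$. At rate one it jumps to the degree of a new vertex whose parent has degree $d$. Put $P_s=\mathrm{Id}+\mathcal Q/(s+1)$, so that $\E[\mu_{s+1}\mid\F_s]=\mu_sP_s$. For $s\ge2$ and $d\le s$, the row $P_s(d,\cdot)$ is a probability. By rule 2, it dominates $(1-\pi)/(s+1)$ times the Bernoulli$(r)$ law. So on these states $P_s$ contracts total variation by the factor $1-(1-\pi)/(s+1)$.

The signed measure $v_s=(\E\mu_s)\mathcal Q$ has total mass zero, is supported on $\{0,\dots,s\}$, and satisfies $v_{s+1}=v_sP_s$. Its norm is therefore $\mathcal O(s^{-(1-\pi)})$. Since $\E\mu_{s+1}-\E\mu_s=v_s/(s+1)$, the mean $\E\mu_t(\phi)$ converges.

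For the variance, put $\phi_s=P_s\cdots P_{t-1}\phi$. Then $\mu_s(\phi_s)$, $2\le s\le t$, is a martingale ending at $\mu_t(\phi)$. For $f$ with values in $[0,1]$ we have $|\mu_{s+1}(f)-\mu_s(f)|\le(Y_{s+1}+1)/s$. So the martingale increments have variances at most $\E(Y_{s+1}+1)^2/s^2$. These are summable, because $\E Y_s=\mathcal O(1)$ and Lemma \ref{lem:net}(i) give $\E Y_s^2=\mathcal O(s^{(1+p)/2})$. For fixed $s$, the contraction shows that the oscillation of $\phi_s$ on $\{0,\dots,s\}$ tends to zero. Letting $t\to\infty$ and then $s\to\infty$ shows that the variance of $\mu_t(\phi)$ tends to zero.
\end{proof}

\section{The Factorial Lower Bound}

Here and in Appendix \ref{app:sharp}, $d_s$ is the degree of $u_s$ in $G_{s-1}$. The \emph{cost} of vertex $s$ is $\sigma_s=-\log a(G_s,s,u_s)\ge0$.

\subsection{Proof of Theorem \ref{thm:lower} when $\pi<1$ or $p\le1/2$}\label{app:case1}

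By Lemma \ref{lem:net}(iii) there is $c_1\in(0,1/2)$ such that w.h.p.\ $I_t\ge2m$, where $m=\lfloor c_1t\rfloor$. After fewer than $m$ removals, at least $m+1$ isolated vertices remain, and each is a possible parent of the others. So Lemma \ref{lem:first} applies with $\varrho=\pi(1-q)m/t^2$. If $N\le t^{ct}$ with $c<c_1$, then w.h.p.\ all weights at stage $m$ are at least $z=e^{-Ct}/N$.

A non-isolated vertex has at most $D_t+1$ possible parents, since each is equal or adjacent to any given neighbour of it. W.h.p.\ at least $\lambda m/2$ of the last $m$ vertices are born linked to their parents. By Lemma \ref{lem:net}(i), there is $c_2>0$ such that w.h.p.
$$
\Omega(X_{1:m})\le\{2(D_t+1)/t\}^{\lambda m/2}\le t^{-c_2t}.
$$
Lemma \ref{lem:fail}(b) gives failure for any $c<\min(c_1,c_2)$. \qed

\subsection{Proof of Theorem \ref{thm:lower} when $\pi=1$ and $p>1/2$}

Since $\log p<p-1$, we may choose $\zeta$ and $\chi$ with
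$$
\max(0,p+\log p)<\zeta<2p-1,\qquad 2-2p<\chi<1-\zeta .
$$
Put $m=\lfloor t^\chi\rfloor$ and $\Gamma=mt^{2p-1-\epsilon}$. Take $\epsilon>0$ so small that $t\log^2t+mt^\zeta=o(\Gamma)$. As $\pi=1$, we have $cd_s\le\sigma_s\le C(d_s+1)$.

Call $s\in(t/2,t]$ \emph{light} if $d_s\le t^\zeta$. For light $s$, let $A_s$ consist of $s$, $u_s$ and the neighbours of $u_s$ in $G_{s-1}$. For other $s$, let $A_s$ be empty. Call $s$ \emph{quiet} if it is light and $u_{s'}\notin A_s$ whenever $s<s'\le\min(s+6m,t)$. We claim that the following hold w.h.p.
\begin{itemize}
\item[(F1)] Any $m$ consecutive vertices in $(t/2,t]$ have total cost at least $\Gamma$.
\item[(F2)] $\Omega(X_{1:k})\le t^2\exp(-\sum_{s=t-k+1}^t\sigma_s)$ for all $k$.
\item[(F3)] Any $2m$ consecutive vertices in $(t/2,t]$ include $m$ quiet ones.
\end{itemize}

For (F1), the conditional mean of $d_s$ is $2E_{s-1}/(s-1)$. By Lemma \ref{lem:net}(ii), w.h.p.\ this is at least $t^{2p-1-\epsilon/2}$ throughout $(t/2,t]$. Apply \eqref{eq:conc} with $b=t$.

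For (F2), let $G$ range over the possible values of $G_s$ given $\F_{s-1}$, and let $u$ range over the possible parents of $s$ in $G$. Then
$$
\E[\omega(G_s,s)e^{\sigma_s}\mid\F_{s-1}]=\sum_G\sum_u\frac{\omega(G,s)}{s-1}\le\sum_G\omega(G,s)=1 .
$$
Apply Markov's inequality for each $k$.

For (F3), Lemma \ref{lem:net}(iv) shows that the conditional probability of not being light is $o_{\PP}(1)$, uniformly on $(t/2,t]$. By \eqref{eq:conc}, w.h.p.\ any $2m$ consecutive vertices include at most $m/2$ that are not light. Next, if $y\in A_s$ and $y\ne s$, then $u_s$ is equal or adjacent to $y$. By Lemma \ref{lem:net}(i), this has conditional probability $\mathcal O(t^{-(1-p)/2})$. Fix $0<\delta<\min\{\chi,(1-p)/2\}$. By \eqref{eq:conc}, w.h.p.\ no vertex lies in more than $b=mt^{-\delta}$ of any $6m$ consecutive sets $A_s$. Hence
$$
\xi_{s'}=\#\{s\in[s'-6m,s'):u_{s'}\in A_s\}
$$
is at most $b$. Its conditional mean is $\mathcal O(mt^{\zeta-1})=o(1)$. By \eqref{eq:conc} again, w.h.p.\ every sum of $8m$ consecutive $\xi_{s'}$ is $o(m)$. Such a sum bounds the number of vertices, among $2m$ consecutive ones, that are light but not quiet. This proves (F3).

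If $s$ is quiet, then none of the next $6m$ vertices is a child or a neighbour of $s$ or of $u_s$. Also, as $\pi=1$, deleting other vertices cannot decrease $a(G,s,u_s)$. Consequently
\begin{equation}\label{eq:quiet}
g(x,s)\ge e^{-\sigma_s}/t^2
\end{equation}
whenever $G^x$ contains $s$ and $u_s$ and one of the following holds: $G^x$ has no vertex younger than $s$; or $s$ is quiet and $G^x$ has no vertex younger than $s+6m$.

\medskip\noindent\emph{IS, SMC, and the DPF with few particles.}
The last $4m$ vertices include $2m$ quiet ones, and their pairs $\{s,u_s\}$ are disjoint. After fewer than $m$ removals, at least $m$ of these pairs are intact. By \eqref{eq:quiet}, Lemma \ref{lem:first} applies with $\varrho=\exp(-Ct^\zeta)$. It gives weights at least $\exp(-Cmt^\zeta)/N$ at stage $m$. By (F1) and (F2), $\Omega(X_{1:m})\le t^2e^{-\Gamma}$.

Lemma \ref{lem:fail}(b) now shows that algorithms (a) and (b) fail when $\log N\le\Gamma/2$. The exponent $\chi+2p-1-\epsilon$ of $\Gamma$ can be made arbitrarily close to $\min\{2p,p-\log p\}$. This proves all the claims for (a) and (b). The same argument shows that the DPF fails when $N<m^m$. Applied with a slightly larger $\chi$, it shows that the DPF fails when $N\le t^m$.

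\medskip\noindent\emph{The DPF with $t^m<N\le t^{ct}$, where $c<\chi/4$.}
Nothing is discarded in the first $m$ stages. We construct more than $N$ paths which, after stage $m$, always have far more weight than $X$.

Let $J=\lfloor t/(4m)\rfloor$ and $T_j=(t-2jm,\,t-2(j-1)m]$ for $1\le j\le J$. Split $T_j$ into a set $Q_j$ of $m$ quiet vertices and a remainder $R_j$. Consider the sequences which remove
$$
Q_1,\ Q_2,\ Q_3,\ R_1,\ Q_4,\ R_2,\ \dots,\ R_{J-3},\ Q_J
$$
in turn, each $Q_j$ in any order and each $R_j$ from youngest to oldest. There are $(m!)^J=t^{(\chi/4+o(1))t}>N$ such sequences.

We check that \eqref{eq:quiet} applies at every step. When $s\in R_j$ is removed, all younger vertices have gone. When $s\in Q_j$ is removed, all vertices younger than $s+6m$ have gone. In both cases, any older vertex already removed is quiet and was born within $6m$ steps of $s$, so it is not $u_s$. In particular, each sequence $y$ is a path.

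Suppose that $(2j+1)m<k\le(2j+3)m$, where $0\le j\le J-3$. Then $y_{1:k}$ removes only vertices of $T_1\cup\dots\cup T_j$ and at most $3m$ further quiet vertices. On the other hand, $X_{1:k}$ removes all of $T_1\cup\dots\cup T_j$ and at least $m$ further consecutive vertices. By \eqref{eq:quiet}, (F1) and (F2),
$$
\gamma(y_{1:k})/\gamma(X_{1:k})\ge t^{-2t-2}\exp(\Gamma-Cmt^\zeta)\ge t^{2t}.
$$

The DPF cannot keep all these paths. So in every run some candidate $y_{1:k}$ with $k>m$ is discarded, and then $\tau_k>\gamma(y_{1:k})\ge t^{2t}\gamma(X_{1:k})$. If $X$ is a final particle, its weight is therefore at least $t^{2t}\gamma(X)$. By \eqref{eq:post}, this exceeds $tL$ w.h.p. Apply Lemma \ref{lem:fail}(a), with $B$ the set of histories which have weight at least $tL$ in every run that retains them. \qed

\subsection{Proof of Proposition \ref{prop:pmcmc}}

Let $W$ and $W'$ be the values of $L^N/L$ at the current and the proposed state, and fix $A>1$. Averaged over the data, the current parameter and $G_t$ have the joint law of the true parameter and $G_t$. Given these, $W$ has the size-biased law of $L^N/L$. Hence
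$$
\PP(W\le A)=\E\big[(L^N/L)\,\mathbb I\{L^N/L\le A\}\big]\to0
$$
by Theorem \ref{thm:lower} and bounded convergence. Unbiasedness gives $\PP(W'>A)\le1/A$. Detailed balance gives $\PP(\text{accept},W'\le A)=\PP(\text{accept},W\le A)$. So the acceptance probability is at most $1/A+o(1)$, and $A$ is arbitrary. \qed

\section{The Sharp Thresholds}\label{app:sharp}

We assume (A2) and work on the event $S_t\le Ct$ of Lemma \ref{lem:net}(v). Let $\kappa(x)$ be the number of components of $G_t$ that a path $x$ removes completely. Let $F(k)$ be the largest number of components with total size at most $k$. Then $F$ has increments in $\{0,1\}$, and $F(k)-kK_t/t\le\Delta_t$.

Since $I_t(1-K_t/t)\le\Delta_t\le K_t(1-K_t/t)$, the last two sentences of Theorem \ref{thm:sharp} follow from Lemmas \ref{lem:net} and \ref{lem:lln}. In particular, every threshold in the table is at least $ct\log t$ w.h.p.

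\subsection{Weights of Paths}

The possible parents of a non-isolated vertex lie in its own component. Removing the vertex leaves that component connected, because its neighbours are equal or adjacent to a possible parent. So a vertex is isolated when it is removed exactly if it is the last of its component. In that case $\omega\in[b_0,1]$. Otherwise $(|G|-1)\omega(G,\nu)$ depends only on $\nu$ and what is left of its component. It is at most the size of the component, and it is bounded away from zero for components of bounded size.

These sizes have product at most $e^{S_t}$ along any path, and $t^t/t!\le e^t$. So, for a path $x$ of length $n\ge k$,
\begin{equation}\label{eq:upper}
\Omega(x)/\Omega(x_{1:k})\le e^{Ct}\,t^{\kappa(x)-\kappa(x_{1:k})-(n-k)},\qquad Z_k\le e^{Ct}\,t^{F(k)-k}.
\end{equation}
The second bound follows from the first and \eqref{eq:avg}.

View a history $x$ as an ordering of all $t$ vertices. Keep the order within each component, and interleave the components in any way. This gives $t!/\prod|\mathsf C|!\ge t!\,e^{-S_t}$ histories $x'$. By the description of $\omega$ above, each has $\Omega(x')\ge(b_0/e)^t\Omega(x)$. Since $L=\sum_{x'}\Omega(x')/t!$, where the sum is over all histories, we obtain
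\begin{equation}\label{eq:flat}
\Omega(x)\le e^{Ct}L\qquad\text{for every history }x .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:unif}]
Under the uniform proposal, the product of the incremental weights along a history $x$ has mean $L$. It is at most $\Omega(x)\le e^{Ct}L$. So its second moment is at most $e^{Ct}L^2$.
\end{proof}

\begin{lem}\label{lem:true}
Uniformly in $k<t$,
$$
-\log\Omega(X_{1:k})=(k-K_t+K_{t-k})\log t+\frac{H(p)}p(E_t-E_{t-k})+\mathcal O_{\PP}(t).
$$
\end{lem}

\begin{proof}
Among the last $k$ vertices, $K_t-K_{t-k}$ are born isolated, and each of these contributes $\mathcal O(1)$. For any other vertex $s$,
$$
-\log\omega(G_s,s)=\log(s-1)+\sigma_s-\log\rho_s,\qquad
\rho_s=\frac{\sum_ua(G_s,s,u)}{a(G_s,s,u_s)}\ge1 .
$$
Given $\F_{s-1}$ and $G_s$, the parent is $u$ with probability proportional to $a(G_s,s,u)$. So the conditional mean of $\rho_s$ is the number of possible parents, which is at most the size of the component of $s$. By Jensen's inequality, $\E\sum\log\rho_s\le\E S_t=\mathcal O(t)$. Replacing each $\log(s-1)$ by $\log t$ changes the sum by $\mathcal O(t)$.

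It remains to sum the costs. Let $j_s\in\{Y_s-1,Y_s\}$ be the number of links from $s$, at birth, to vertices other than $u_s$. If $j_s=0$, then $\sigma_s=\mathcal O(1)$ because of rule 2. In general, therefore,
$$
\sigma_s=\frac{H(p)}p\,j_s+\mathbb I\{j_s\ge1\}\Big(d_s-\frac{j_s}p\Big)\log\frac1{1-p}+\mathcal O(1).
$$
Moreover,
$$
\mathbb I\{j_s\ge1\}(d_s-j_s/p)=\mathbb I\{\text{rule 1}\}(d_s-j_s/p)-\mathbb I\{\text{rule 1},\,j_s=0\}\,d_s .
$$
The first term on the right is a martingale difference of variance at most $t/p$. By Doob's inequality, its partial sums are uniformly $\mathcal O_{\PP}(t)$. The subtracted term is non-negative, with mean at most $\sup_dd(1-p)^d<\infty$.
\end{proof}

Together with Lemmas \ref{lem:net}(ii) and \ref{lem:lln}, this gives, uniformly in $k$,
\begin{equation}\label{eq:true}
-\log\Omega(X_{1:k})=
\begin{cases}
k(1-K_t/t)\log t+o_{\PP}(t\log t), & \pi p<1/2,\\
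(E_t-E_{t-k})H(p)/p+o_{\PP}(E_t), & \pi p>1/2.
\end{cases}
\end{equation}

\subsection{Proof of Theorem \ref{thm:sharp}}

\noindent\emph{Importance sampling.}
By \eqref{eq:post} and \eqref{eq:flat}, w.h.p.\ $e^{-Ct}\Omega(X)\le L\le t\,\Omega(X)$. By \eqref{eq:true}, $-\log L$ is therefore asymptotic to the stated threshold. Incremental weights are at most one, so the relative variance given $G_t$ is at most $1/(NL)$. This proves success above the threshold.

For failure, note that $w(X_{1:t-s})$ is positive, depends only on $G_s$, and is at least $b_0I_s/s$. By Lemma \ref{lem:net}(iii), eventually $X$ belongs to the set $B$ of histories $x$ with $\prod_{k=0}^{t-2}w(x_{1:k})\ge e^{-Ct}$. A final particle in $B$ has weight at least $e^{-Ct}/N$, which exceeds $tL$ below the threshold. Apply Lemma \ref{lem:fail}(a).

\medskip\noindent\emph{Success of SMC and the DPF.}
The DPF is exact when $N\ge t!$, which settles its dense case. In the other cases, let $\Lambda$ be the stated threshold and suppose that $\log N\ge(1+\epsilon)\Lambda$.

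For a path $x$, let $h(x)$ be the sum of $\gamma(y)/\gamma(x)$ over the histories $y$ extending $x$. It depends only on the set of vertices removed by $x$. By \eqref{eq:avg} and \eqref{eq:flat}, $h(x)\le e^{Ct}L/\Omega(x)$. Call a path of length $k\ge1$ \emph{good} if
$$
Z_{k-1}h(x)\le Le^{(1+\epsilon/2)\Lambda},
$$
and call the empty path good. In the sparse case, \eqref{eq:upper} and \eqref{eq:true} give
$$
\log\{Z_{k-1}h(X_{1:k})/L\}\le\{F(k)-kK_t/t\}\log t+o_{\PP}(t\log t)\le(1+o_{\PP}(1))\Lambda
$$
uniformly in $k$. In the dense case the last bound follows from \eqref{eq:true} and $Z_{k-1}\le1$. So w.h.p.\ every prefix of $X$ is good.

For $x$ of length $k$, let $f_k(x)$ be the part of $h(x)$ that comes from histories whose prefixes of length at least $k$ are all good. Then $f_0/L$ is the conditional probability, given $G_t$, that every prefix of $X$ is good. So $f_0/L\to1$ in probability. Since $\Lambda/t\to\infty$, the hypotheses of Lemma \ref{lem:track} hold w.h.p.\ with $n=t-1$. As $f_{t-1}\le1$, we obtain $L^N/L\ge1-o_{\PP}(1)$. The ratio $L^N/L$ is non-negative with mean one, so it tends to one in probability.

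\medskip\noindent\emph{Failure of SMC and the DPF.}
Suppose that $\log N\le(1-\epsilon)\Lambda$. By Theorem \ref{thm:lower}, we may assume that $N\ge t^{ct}$. We show that the algorithm then finds the paths which clear the small components first.

Call a component \emph{small} if its size is less than $s_*$. In the sparse case take $s_*=t/K_t$, which is bounded w.h.p. In the dense case put $\delta=\epsilon/6$, and take for $s_*$ a constant so large that $S_t/\log s_*\le\delta t$. Let $n$ be the total size of the small components, so that their number is $F(n)$.

In the sparse case $F(n)-nK_t/t=\Delta_t$, so $n\ge\Delta_t\ge ct$. In the dense case $n\ge(1-\delta)t$. In both cases w.h.p.\ some component is not small, so $n<t$. For the DPF, it follows in both cases that $N\le t^{n-\epsilon't}$ for some $\epsilon'>0$. Put $M=t^{F(n)-n}$.

List the small components by increasing size. Group them consecutively into batches, each with between $\ell=\lceil t/\log t\rceil$ and $3\ell$ vertices. Call a path \emph{orderly} if the set it removes consists of some initial batches and part of the next batch. An orderly path $x$ of length $k$ has $\kappa(x)\ge F(k)-3\ell$.

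For $x$ of length $k\le n$, let $f_k(x)$ be the sum of $\gamma(y)/\gamma(x)$ over those extensions $y$ of length $n$ whose prefixes of length at least $k$ are all orderly. By \eqref{eq:avg} and \eqref{eq:upper},
$$
Z_{k-1}\max f_k\le e^{Ct}\,t^{F(k)-k}\,t^{F(n)-F(k)+3\ell-(n-k)}\le e^{Ct}M .
$$
To bound $f_0$ below, fix one valid order of removal within each small component, and interleave the components of each batch freely. This gives at least $(\ell/e)^ne^{-S_t}$ paths, each with $\gamma\ge e^{-Ct}Mt^{-n}$. Hence
\begin{equation}\label{eq:f0}
f_0\ge Me^{-Ct\log\log t}.
\end{equation}
Since $N\ge t^{ct}$, Lemma \ref{lem:track} applies, and w.h.p.\ $Z_n^N\ge f_0/2$.

Put $z=f_0/(2N)$ and $k_0=n-\lceil t/\sqrt{\log t}\rceil$. We claim that w.h.p.\ there is a stage $k\ge k_0$ at which every particle has weight at least $z$. For SMC, take $k=n$.

For the DPF, some particle $y$ at stage $n$ has weight at least $z$. By \eqref{eq:upper}, \eqref{eq:f0} and $N\le t^{n-\epsilon't}$, we have $\gamma(y)\le e^{Ct}Mt^{-n}<z$. So the weight of $y$ was raised by a selection step. If $k$ is the last stage at which this happened, then
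$$
z\le\tau_k\,\gamma(y)/\gamma(y_{1:k})\le\tau_k\min\{1,\,e^tt^{-(n-k)}\}.
$$
In particular, every particle at stage $k$ has weight at least $\tau_k\ge z$. By Markov's inequality and \eqref{eq:upper}, w.h.p.\ $\tau_i\le t^2Z_i/N\le e^{Ct}t^{F(i)-i}/N$ for all $i$. Substituting this and \eqref{eq:f0} in the last display gives
$$
t^{F(n)-F(k)}\le e^{Ct\log\log t}.
$$
Since $n-k\le s_*\{F(n)-F(k)\}$, we conclude that $k\ge k_0$. This proves the claim.

By Lemma \ref{lem:fail}(b), it remains to check that w.h.p.
\begin{equation}\label{eq:last}
\log N\le\log f_0-\log\Omega(X_{1:k_0})-\log(2t^2).
\end{equation}
In the sparse case, \eqref{eq:true} and \eqref{eq:f0} show that the right side is at least
$$
\{F(n)-nK_t/t\}\log t-o_{\PP}(t\log t)=(1-o_{\PP}(1))\,\Delta_t\log t .
$$
In the dense case $t-k_0\le2\delta t$, so $E_{t-k_0}\le5\delta E_t$ by Lemma \ref{lem:net}(ii). Also $\log f_0\ge-2t\log t$, and $t\log t=o_{\PP}(E_t)$. So w.h.p.\ the right side of \eqref{eq:last} is at least $(1-\epsilon)E_tH(p)/p$, which in turn exceeds $t\log t$. Thus \eqref{eq:last} holds for both algorithms in both cases. \qed

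\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Andrieu, C., Doucet, A. \& Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B}, 72, 269--342.

Bickel, P., Li, B. \& Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. \emph{IMS Collections}, 3, 318--329.

Bloem-Reddy, B. \& Orbanz, P. (2018). Random-walk models of network formation and sequential Monte Carlo methods for graphs. \emph{J. R. Statist. Soc. B}, 80, 871--898.

C\'erou, F., Del Moral, P. \& Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 629--649.

Chatterjee, S. \& Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 1099--1135.

Chen, Y., Xie, J. \& Liu, J. S. (2005). Stopping-time resampling for sequential Monte Carlo methods. \emph{J. R. Statist. Soc. B}, 67, 199--217.

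Dey, P. S., Maitra, N., Manthripragada, J. M. \& Terlov, G. (2026). Uniform duplication-divergence random graphs I: degrees and local limits. arXiv:2611.00123.

Fearnhead, P. \& Clifford, P. (2003). On-line inference for hidden Markov models via particle filters. \emph{J. R. Statist. Soc. B}, 65, 887--899.

Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1, 910--925.

Gerber, M., Chopin, N. \& Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. \emph{Ann. Statist.}, 47, 2236--2260.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. \& Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

Hermann, F. \& Pfaffelhuber, P. (2016). Large-scale behavior of the partial duplication random graph. \emph{ALEA}, 13, 687--710.

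Jasra, A., Persing, A., Beskos, A., Heine, K. \& De Iorio, M. (2015). Bayesian inference for duplication-mutation with complementarity network models. arXiv:1504.01794.

Wang, J., Jasra, A. \& De Iorio, M. (2013). Computational methods for a class of network models. arXiv:1306.4508.

Wiuf, C., Brameier, M., Hagberg, O. \& Stumpf, M. P. H. (2006). A likelihood approach to analysis of network data. \emph{Proc. Natl. Acad. Sci. USA}, 103, 7566--7570.

Young, J.-G., St-Onge, G., Laurence, E., Murphy, C., H\'ebert-Dufresne, L. \& Desrosiers, P. (2019). Phase transition in the recoverability of network history. \emph{Phys. Rev. X}, 9, 041056.

\endgroup
\end{document}
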